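# STABLE LAGRANGE DUALITIES FOR ROBUST CONICAL PROGRAMMING AND THE DOMAIN OF THE CONJUGATE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stable Lagrange duality between a robust conical program in locally convex spaces and each of its two Lagrange duals. For a convex objective $f$ which is finite and continuous on a uniform neighborhood of the feasible set, we give a necessary and sufficient constraint qualification that involves $f$ only through the domain of its conjugate. Hence, among such objectives, the stable duality depends only on this domain. For these objectives the duality gap either vanishes for all linear perturbations or grows at least linearly along some ray of perturbations. For an arbitrary proper convex objective we compute the growth rate and, under a Fenchel-type sum formula, characterize the stable duality by level sets. No closedness, compactness or continuity is required of the constraints.

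2020 *Mathematics Subject Classification.* 90C17, 90C25, 90C46.

*Key words and phrases.* Stable Lagrange duality, robust conical programming, constraint qualification, infimal convolution, Baire category.

## 1. Introduction

Let $C$ be a convex subset of a real locally convex Hausdorff space $X$, and let a second such space $Y$ be ordered by a convex cone $S$ with dual cone $S^\oplus$. Given a proper convex function $f$ and $S$-convex mappings $g_u$ indexed by an uncertainty set $\mathcal U$, consider the robust conical program

$$(RP)\qquad \inf\{f(x):x\in A\},\qquad A:=\{x\in C: g_u(x)\in -S\ \text{ for all } u\in\mathcal U\}.$$

Its optimistic dual (cf. [1]) and its standard Lagrange dual are

$$(OLD)\qquad \sup_{\lambda\in S^\oplus}\ \sup_{u\in\mathcal U}\ \inf_{x\in C}\{f(x)+(\lambda g_u)(x)\},$$

$$(RLD)\qquad \sup_{\lambda\in S^\oplus}\ \inf_{x\in C}\ \sup_{u\in\mathcal U}\{f(x)+(\lambda g_u)(x)\}.$$

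One speaks of *stable Lagrange duality* when the primal and dual values agree for every objective $f-p$ with $p\in X^*$.

Dual characterizations of zero duality gaps were obtained by Jeyakumar and Li [13, 14] for problems without uncertainty, and by Jeyakumar, Li and Wang [15] for uncertain inequality systems. For the version with dual attainment see [3]. Our starting point is the paper of Fang, Li and Yao [11], who set $g^\Diamond:=\inf_{\lambda,u}(\lambda g_u)^*$ and introduced the condition

$$(CQ)\qquad \operatorname{epi}(f+\delta_A)^*=\operatorname{epi}\big((f+\delta_C)^*\,\square\, g^\Diamond\big).$$

By their main result [11, Theorem 4.2], $(CQ)$ implies both stable dualities. It is also necessary in the case of $(OLD)$, provided that

$$\operatorname{epi}(f+\delta_C+h)^*\subseteq \operatorname{epi}(f+\delta_C)^*+\operatorname{epi}h^* \tag{1.1}$$

for all $h=\lambda g_u$. For necessity in the case of $(RLD)$ they assume (1.1) for all $h=\sup_u\lambda g_u$, together with a further inclusion [11, (4.7)].

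Dinh, Goberna, López and Volle later treated general families of perturbation functions. They characterized stable robust duality by $\varepsilon$-subdifferential formulas [7] and by convexity and closedness properties of the dual value function [6]. Related criteria appear in [5, 8] and, for sums of functions, in [2].

These characterizations use the conjugates or $\varepsilon$-subdifferentials of functions built from $f$, and so must be checked again when $f$ changes. Conditions on the constraints alone appear in [9, 13, 15] and [11, Theorem 4.5]. They yield duality for a large class of objectives at once, but they need not hold when one given objective has the stable duality (see Example 4.8).

The purpose of this paper is to show how little of the objective matters. Our main hypothesis is that

$$f \text{ is finite and continuous on } A+V \text{ for some open neighborhood } V \text{ of } 0. \tag{1.2}$$

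It holds for every continuous convex $f:X\to\mathbb R$. Under (1.2) we prove the following for each of the two duals.

- The stable duality is equivalent to a constraint qualification in which $f$ occurs only through the cones of feasible directions of $\operatorname{dom}f^*$ (Theorem 4.2). Thus it depends only on *which* functions $f-p$ are bounded below on $X$.
- It is also equivalent to sublinear growth of the gap along certain rays of perturbations. In particular, a bounded gap is a zero gap (Corollary 4.3).
- In $\mathbb R^n$, and in normed spaces when $\operatorname{dom}f^*$ is open, the qualification reduces to a density condition. For a problem in $\mathbb R^n$ without uncertainty, stable duality for a single norm implies it for every finite convex objective (Theorem 4.5).

As far as we know, these statements are new even when $\mathcal U$ is a singleton. The first two can fail without (1.2), as Example 4.9 shows. For an arbitrary proper convex $f$, Theorem 4.6 characterizes when the Lagrange dual is at least as good as the Fenchel dual for all perturbations. This characterizes the stable duality whenever the Fenchel dual has no gap.

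Two older lines of work are related. For exact multiplier rules, it is known that best approximation problems can serve as a test for general convex objectives (see Deutsch [4]). Our scaling of perturbations resembles the familiar step of moving a point outward along a normal ray, although here neither solutions nor multipliers need exist. Also, Theorem 4.2 concerns an equality of two infimal convolutions with a common factor, as does Zagrodny's cancellation law [17]. In our setting one factor need be neither convex nor lower semicontinuous, and cancellation fails in general.

Section 2 fixes the notation and recalls some known facts. Section 3 introduces the regularity conditions and studies the dual value along rays. The duality theorems and their consequences are given in Section 4.

## 2. Notations and preliminary results

We follow the terminology of [16, 18]. Unless a norm is mentioned, $X^*$ carries the weak\* topology. We write $\delta_E$ and $\sigma_E=\delta_E^*$ for the indicator and support functions of a set $E$. For convex $E$, we put $\operatorname{cone}E:=\{te:t\ge0,\ e\in E\}$ and denote the relative interior by $\operatorname{ri}E$. For $h,k:X\to\mathbb R\cup\{+\infty\}$, the conjugate and the infimal convolution are

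$$h^*(p):=\sup_{x\in X}\{\langle p,x\rangle-h(x)\},\qquad (h\,\square\,k)(x):=\inf_{y\in X}\{h(y)+k(x-y)\}.$$

Conjugates are weak\* lower semicontinuous (lsc), and $(h+k)^*\le h^*\square k^*$ for proper $h,k$.

In the next lemma, (i) is contained in [18, Theorem 2.8.7] and [16, Theorem 16.4], (ii) is a standard consequence of the Alaoglu–Bourbaki theorem, and (iii) is the theorem of the alternative in [10].

**Lemma 2.1.** *Let $h,k$ be proper convex functions on $X$.*

(i) *One has $(h+k)^*=h^*\square k^*$ if $h$ is continuous at a point of $\operatorname{dom}h\cap\operatorname{dom}k$, or if $X=\mathbb R^n$ and $\operatorname{ri}\operatorname{dom}h\cap\operatorname{ri}\operatorname{dom}k\ne\emptyset$.*

(ii) *If $h$ is finite and continuous at $x_0$, then $\{z\in X^*:h^*(z)-\langle z,x_0\rangle\le r\}$ is weak\* compact for each $r\in\mathbb R$.*

(iii) *If $h,k$ are finite on a nonempty convex set $E$ and $\max\{h,k\}\ge0$ on $E$, then $\beta h+\mu k\ge0$ on $E$ for some $\beta,\mu\ge0$ with $\beta+\mu=1$.*

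We also use the following facts about a proper convex function $h$ on $\mathbb R^n$ [16, Theorems 7.4 and 10.1, Corollary 7.3.1]. At each point of $\operatorname{ri}\operatorname{dom}h$, it agrees with its lsc hull $\operatorname{cl}h$ and is continuous relative to $\operatorname{dom}h$. Its infimum over $\operatorname{ri}\operatorname{dom}h$ equals $\inf h$.

The existence of efficient points stated below is known (cf. [12]). We include the short proof.

**Lemma 2.2.** *Let $W\subseteq\mathbb R^n$ be nonempty and compact, and let $T\subseteq \mathbb R^n$ be a convex cone containing $0$. Then $(z-W)\cap T\subseteq -T$ for some $z\in W$.*

*Proof.* We use induction on $\dim T$. If $T$ is a subspace, any $z\in W$ will do. Otherwise $0\notin\operatorname{ri}T$, so some linear functional $a$ is nonnegative and not identically zero on $T$. Let $W_1$ be the set of minimizers of $a$ on $W$, and put $T_1:=T\cap\ker a$. Choose $z\in W_1$ for the pair $(W_1,T_1)$ by the induction hypothesis. If $z'\in W$ and $z-z'\in T$, then $a(z')\le a(z)$. Hence $z'\in W_1$ and $z-z'\in T_1$, and so $z-z'\in-T_1\subseteq-T$. □

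## 3. Regularity conditions for robust conical programming

From now on, $\mathcal U$ is an arbitrary nonempty set, $0\in S$, and $A\neq\emptyset$. As in [11], each $g_u:X\to Y\cup\{\infty\}$ is proper and $S$-convex. For every $\lambda\in S^\oplus$, including $\lambda=0$, the function $\lambda g_u$ equals $\langle\lambda,g_u(\cdot)\rangle$ on $\operatorname{dom}g_u$ and $+\infty$ elsewhere. By an *objective* we mean a proper convex function $f$ whose domain meets $A$, and we write

$$F:=f+\delta_C,\qquad A_f:=A\cap\operatorname{dom}f.$$

To treat both duals together, let $(D)$ denote a fixed one of them and put

$$\mathcal L:=\begin{cases}\{\delta_C+\lambda g_u:\lambda\in S^\oplus,\ u\in\mathcal U\}&\text{if }(D)=(OLD),\\[2pt] \{\delta_C+\sup_{u\in\mathcal U}\lambda g_u:\lambda\in S^\oplus\}&\text{if }(D)=(RLD).\end{cases}$$

Each $\ell\in\mathcal L$ is convex, nonpositive on $A$ and equal to $+\infty$ outside $C$. Moreover, $t\mathcal L=\mathcal L$ for $t>0$. The optimal values of $(RP)$ and $(D)$ for the objective $f-p$ are $-P_f(p)$ and $-Q_f(p)$, where

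$$P_f:=(f+\delta_A)^*,\qquad Q_f:=\inf_{\ell\in\mathcal L}(f+\ell)^*.$$

The duality gap at $p\in\operatorname{dom}P_f$ is $\Delta_f(p):=Q_f(p)-P_f(p)$.

Modifying the function $g^\Diamond$ of [11, 13, 15], we define the characteristic function $\gamma$ and its localization to a set $K\subseteq X$ by

$$\gamma(q):=\inf_{\ell\in\mathcal L}\ell^*(q),\qquad \gamma_K(q):=\inf_{\ell\in\mathcal L}\ \sup_{x\in K}\{\langle q,x\rangle-\ell(x)\}\qquad(q\in X^*).$$

In general $\gamma$ is neither convex nor lsc.

**Proposition 3.1.** *Let $f$ be an objective.*

(i) *$\gamma\ge\sigma_A$, and $\gamma(tq)=t\gamma(q)$ for all $t>0$ and $q\in X^*$.*

(ii) *$P_f\le Q_f\le f^*\square\gamma$ and $P_f\le F^*\square\sigma_{A_f}\le f^*\square\sigma_A$.*

(iii) *If $f$ is continuous at a point of $A_f$, then $P_f=f^*\square\sigma_A$ and $Q_f=f^*\square\gamma$.*

*Proof.* Assertion (i) follows from $\ell\le\delta_A$, $t\mathcal L=\mathcal L$ and $(t\ell)^*(tq)=t\ell^*(q)$. For (ii), use $\ell\le\delta_A$, $f+\delta_A=F+\delta_{A_f}$ and the inequality $(h+k)^*\le h^*\square k^*$. For (iii), apply Lemma 2.1(i) to $f+\delta_A$ and to each $f+\ell$, noting that $A\subseteq\operatorname{dom}\ell$. □

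With an objective $f$ we associate the family of cones

$$\mathcal T(f):=\{\operatorname{cone}(\operatorname{dom}f^*-w):w\in\operatorname{dom}f^*\}$$

and the level sets $K(w,R):=\{x\in C:f(x)-\langle w,x\rangle\le R\}$.

**Definition 3.2.** (a) Let $T\subseteq X^*$ be a convex cone containing $0$. The constraints satisfy $(CQ)_T$ if, for each $q\in\operatorname{dom}\sigma_A$, there is a nonempty weak\* compact set $H\subseteq T$ such that

$$\liminf_{t\downarrow0}\ \inf_{d\in O}\gamma(q-td)\le\sigma_A(q)\quad\text{for every nonempty relatively open } O\subseteq H. \tag{3.1}$$

(b) The constraints satisfy the level set condition $(LCQ)_f$ if

$$\gamma_{K(w,R)}\le\sigma_{A_f}\quad\text{for all } w\in\operatorname{dom}F^* \text{ and } R\in\mathbb R.$$

Condition $(CQ)_T$ involves no objective, and it becomes weaker as $T$ grows. For $T=\{0\}$ it reads $\gamma=\sigma_A$. In general it asks that $\sigma_A(q)$ be recovered from $\gamma$ when $q$ is approached from within $q-T$.

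For the optimistic dual, $(LCQ)_f$ can be stated without multipliers.

**Proposition 3.3.** *Let $(D)=(OLD)$ and let $f$ be an objective. Then $(LCQ)_f$ holds if and only if, for every nonempty convex set $B$ contained in some $K(w,R)$ with $w\in\operatorname{dom}F^*$,*

$$0\notin\operatorname{cl}(B-A_f)\ \Longrightarrow\ 0\notin\operatorname{cl}\big(g_u(B\cap\operatorname{dom}g_u)+S\big)\ \text{ for some }u\in\mathcal U. \tag{3.2}$$

*Proof.* Assume $(LCQ)_f$ and let $0\notin\operatorname{cl}(B-A_f)$. By separation, there are $q\in X^*$, $r\in\mathbb R$ and $c>0$ with $\sigma_{A_f}(q)<r$ and $q\ge r+c$ on $B$. By $(LCQ)_f$, there are $\lambda\in S^\oplus$ and $u\in\mathcal U$ with $q-\lambda g_u\le r$ on $B$. Thus $\lambda\ge c$ on $g_u(B\cap\operatorname{dom}g_u)+S$, and (3.2) follows.

Conversely, assume (3.2). Let $K:=K(w,R)$, $q\in\operatorname{dom}\sigma_{A_f}$ and $r>\sigma_{A_f}(q)$. We must show that $\gamma_K(q)\le r$. Increasing $R$, we may suppose that $K$ contains a point $x_0\in A_f$. Put $B:=\{x\in K:\langle q,x\rangle\ge r\}$. If $B=\emptyset$, the multiplier $\lambda=0$ gives the claim.

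Otherwise take $u$ as in (3.2). Separating $0$ from the convex set $g_u(B\cap\operatorname{dom}g_u)+S$, we obtain $\lambda\in S^\oplus$ and $c>0$ with $\lambda g_u\ge c$ on $B$. (If that set is empty, take $\lambda=0$ and $c=1$.) Lemma 2.1(iii) then gives $\beta,\mu\ge0$ with $\beta+\mu=1$ and

$$\beta(r-q)+\mu(\lambda g_u-c)\ge0\quad\text{on } K\cap\operatorname{dom}g_u.$$

Evaluation at $x_0$ shows that $\beta>0$. Hence $q-(\mu\lambda/\beta)g_u\le r$ on $K$. □

We next determine how the dual value behaves along a ray of perturbations.

**Proposition 3.4.** *Let $f$ be an objective, $w\in\operatorname{dom}F^*$ and $q\in X^*$.*

(i) *The limit $\Gamma_f(w,q):=\lim_{s\to\infty}Q_f(w+sq)/s$ exists in $\mathbb R\cup\{+\infty\}$, and*

$$Q_f(w+q)\le F^*(w)+\Gamma_f(w,q). \tag{3.3}$$

(ii) *If $q\in\operatorname{dom}\sigma_{A_f}$, then $w+sq\in\operatorname{dom}P_f$ for all $s>0$, and*

$$\lim_{s\to\infty}\frac{\Delta_f(w+sq)}{s}=\Gamma_f(w,q)-\sigma_{A_f}(q).$$

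(iii) *$\Gamma_f(w,q)=\sup_{R\in\mathbb R}\gamma_{K(w,R)}(q)$.*

*Proof.* Put $\rho:=F-w+F^*(w)$, a nonnegative convex function.

(i) Since $s\mathcal L=\mathcal L$, we have for each $s>0$

$$\frac{Q_f(w+sq)-F^*(w)}{s}=\inf_{\ell\in\mathcal L}\ \sup_{x\in X}\Big\{\langle q,x\rangle-\ell(x)-\frac{\rho(x)}{s}\Big\}. \tag{3.4}$$

The right-hand side is nondecreasing in $s$. So the limit exists, and comparison with $s=1$ gives (3.3).

(ii) In the same way,

$$\frac{P_f(w+sq)-F^*(w)}{s}=\sup_{x\in A_f}\Big\{\langle q,x\rangle-\frac{\rho(x)}s\Big\},$$

which increases to $\sigma_{A_f}(q)$ as $s\to\infty$. Subtract this from (3.4).

(iii) The sets $K_R:=\{\rho\le R\}$ are the sets $K(w,\cdot)$ with a shifted parameter. The right-hand side of (3.4) is at least $\gamma_{K_R}(q)-R/s$. Hence $\Gamma_f(w,q)\ge\sup_R\gamma_{K_R}(q)$.

For the opposite inequality, take a real number $r>\sup_R\gamma_{K_R}(q)$ and a point $x_0\in A_f$. Put $\rho_0:=\rho(x_0)$ and $m:=r-\langle q,x_0\rangle$. Given $R>\rho_0$, choose $\ell\in\mathcal L$ with $q-\ell\le r$ on $K_R$. Since $\ell(x_0)\le0$, we have $m\ge0$.

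Let $x\in\operatorname{dom}\ell$ satisfy $R<\rho(x)<\infty$, and put $t:=(R-\rho_0)/(\rho(x)-\rho_0)\in(0,1)$. Then $(1-t)x_0+tx\in K_R$, and the concavity of $q-\ell$ gives

$$r\ge(1-t)\langle q,x_0\rangle+t\big(\langle q,x\rangle-\ell(x)\big).$$

Therefore

$$\langle q,x\rangle-\ell(x)\le\langle q,x_0\rangle+\frac mt\le r+\frac{m\,\rho(x)}{R-\rho_0}.$$

Now fix $s>0$ and take $R$ so large that $m/(R-\rho_0)\le1/s$. The corresponding $\ell$ satisfies $q-\ell-\rho/s\le r$ on all of $X$. Thus (3.4) is at most $r$ for every $s$, and $\Gamma_f(w,q)\le r$. □

The last proposition of this section extracts local information from the equality $Q_f=P_f$. It applies to every decomposition $z+y$ of a perturbation, not only to the nearly optimal ones.

**Proposition 3.5.** *Let $f$ be an objective satisfying (1.2), and suppose that $Q_f=P_f$. Then, for all $z\in\operatorname{dom}f^*$ and $y\in\operatorname{dom}\sigma_A$, there is a sequence $(z_k)$ in $\operatorname{dom}f^*$ such that*

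$$z_k\xrightarrow{w^*}z,\qquad f^*(z_k)\to f^*(z),\qquad \gamma(z+y-z_k)\to\sigma_A(y).$$

*Proof.* By Proposition 3.1(iii), $(f^*\square\gamma)(z+ky)\le f^*(z)+k\sigma_A(y)$ for each integer $k\ge1$. Choose $v_k\in\operatorname{dom}f^*$ with

$$f^*(v_k)+\gamma(z+ky-v_k)\le f^*(z)+k\sigma_A(y)+1. \tag{3.5}$$

Let $a\in A$ and $e\in V$. We have $f^*(v_k)\ge\langle v_k,a+e\rangle-f(a+e)$ and $\gamma(z+ky-v_k)\ge\langle z+ky-v_k,a\rangle$. So (3.5) yields

$$\langle v_k,e\rangle\le k\big(\sigma_A(y)-\langle y,a\rangle\big)+f(a+e)+f^*(z)-\langle z,a\rangle+1.$$

Divide by $k$, let $k\to\infty$, and then take the infimum over $a\in A$. This gives $\limsup_k\langle v_k/k,e\rangle\le0$. Since $V$ is absorbing, the same holds for every $e\in X$. Hence $v_k/k\to0$ in the weak\* topology.

Put $z_k:=(1-\frac1k)z+\frac1kv_k$. Then $z_k\xrightarrow{w^*} z$ and $z+y-z_k=(z+ky-v_k)/k$. By (3.5), the convexity of $f^*$ and the homogeneity of $\gamma$,

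$$f^*(z_k)+\gamma(z+y-z_k)\le f^*(z)+\sigma_A(y)+\frac1k.$$

On the other hand, $f^*$ and $\sigma_A$ are weak\* lsc and $\gamma\ge\sigma_A$, so

$$\liminf_k f^*(z_k)\ge f^*(z),\qquad\liminf_k\gamma(z+y-z_k)\ge\sigma_A(y).$$

The last three inequalities give the two remaining limits. □

The new conditions can hold when $(CQ)$ fails.

**Example 3.6.** Let $X=\mathbb R^3$, $C=\{x:x_3\ge\sqrt{x_1^2+x_2^2}\}$, $S=\mathbb R_+$ and $f=0$. Take the single constraint $g=\delta_M$, where $M:=\{x:x_1=x_3\}$. Then $A=\mathbb R_+(1,0,1)$ and $\mathcal L=\{\delta_A\}$. Hence $\gamma=\sigma_A$, both conditions of Definition 3.2 hold, and $Q_f=P_f$.

However, $\delta_C^*\square g^\Diamond$ is the indicator function of $-C+\mathbb R(1,0,-1)$. This set does not contain $(0,1,0)$, whereas $\sigma_A(0,1,0)=0$. So $(CQ)$ fails.

## 4. Stable Lagrange duality for robust conical programming

All theorems of this section apply both to $(D)=(OLD)$ and to $(D)=(RLD)$, with the corresponding $\mathcal L$ and $\gamma$.

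**Definition 4.1.** An objective $f$ has the *stable Lagrange duality* between $(RP)$ and $(D)$ if $Q_f=P_f$ on $X^*$.

Our main result is the following.

**Theorem 4.2.** *Let $f$ be an objective satisfying (1.2). The following statements are equivalent.*

(i) *The constraints satisfy $(CQ)_T$ for every $T\in\mathcal T(f)$.*

(ii) *$f$ has the stable Lagrange duality.*

(iii) *$\liminf_{s\to\infty}\Delta_f(w+sq)/s=0$ for all $w\in\operatorname{dom}f^*$ and $q\in\operatorname{dom}\sigma_A$.*

(iv) *An objective $\varphi$ has the stable Lagrange duality whenever each cone in $\mathcal T(\varphi)$ contains a cone in $\mathcal T(f)$ and*

$$(\varphi+\delta_A)^*=\varphi^*\square\sigma_A. \tag{4.1}$$

*Proof.* (i)⇒(iv). Let $\varphi$ be as in (iv), and fix $w\in\operatorname{dom}\varphi^*$ and $q\in\operatorname{dom}\sigma_A$. By (i), there is a nonempty weak\* compact set $H\subseteq\operatorname{cone}(\operatorname{dom}\varphi^*-w)$ satisfying (3.1). Consider the weak\* closed sets

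$$H_k:=\{d\in H:\varphi^*(w+d/k)\le k\},\qquad k=1,2,\dots$$

They cover $H$. Indeed, if $d=t(z-w)$ with $t\ge0$ and $z\in\operatorname{dom}\varphi^*$, then $\varphi^*(w+d/k)\le\max\{\varphi^*(w),\varphi^*(z)\}$ for all $k\ge t$. By the Baire theorem for compact Hausdorff spaces, some $H_k$ contains a nonempty relatively open subset $O$ of $H$.

For $d\in O$ and $s>0$, Proposition 3.1 gives

$$Q_\varphi(w+sq)\le\varphi^*\Big(w+\frac dk\Big)+\gamma\Big(sq-\frac dk\Big)\le k+s\,\gamma\Big(q-\frac d{ks}\Big).$$

Take the infimum over $d\in O$, divide by $s$ and use (3.1). We obtain $\Gamma_\varphi(w,q)\le\sigma_A(q)$. Since $(\varphi+\delta_C)^*\le\varphi^*$, inequality (3.3) yields

$$Q_\varphi(w+q)\le\varphi^*(w)+\sigma_A(q).$$

As $w$ and $q$ were arbitrary, $Q_\varphi\le\varphi^*\square\sigma_A=P_\varphi$. The reverse inequality always holds.

(iv)⇒(ii). Take $\varphi=f$, which satisfies (4.1) by Proposition 3.1(iii).

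(ii)⇒(i). Fix $w\in\operatorname{dom}f^*$, $q\in\operatorname{dom}\sigma_A$ and $x_0\in A$. Put $\psi:=f^*-\langle\cdot,x_0\rangle$ and

$$Z:=\{z\in X^*:\ \psi(z)<\psi(w)+1,\ \ \sigma_A(w+sq-z)<\infty\text{ for some }s>0\}.$$

Then $w\in Z$. By Lemma 2.1(ii), $\operatorname{cl}Z$ is a weak\* compact subset of $\operatorname{dom}f^*$. Hence $H:=\operatorname{cl}Z-w$ is a nonempty weak\* compact subset of $\operatorname{cone}(\operatorname{dom}f^*-w)$.

To verify (3.1), let $O\subseteq H$ be nonempty and relatively open, say $O+w=N\cap\operatorname{cl}Z$ with $N$ weak\* open. Choose $z\in N\cap Z$ and $s_0>0$ such that $c:=\sigma_A(w+s_0q-z)<\infty$. Fix $s\ge s_0$ and put $y:=w+sq-z$. Then

$$\sigma_A(y)\le c+(s-s_0)\sigma_A(q)<\infty.$$

Let $(z_k)$ be the sequence provided by Proposition 3.5 for $z$ and $y$. For all large $k$ we have $z_k\in N$, $\psi(z_k)<\psi(w)+1$ and

$$\sigma_A(w+sq-z_k)\le\gamma(w+sq-z_k)<\infty.$$

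Thus $z_k\in N\cap Z$, and so $z_k-w\in O$, for all large $k$. It follows that

$$\inf_{d\in O}\gamma(sq-d)\le\lim_k\gamma(w+sq-z_k)=\sigma_A(y)\le c+(s-s_0)\sigma_A(q).$$

Here $c$ and $s_0$ do not depend on $s$. Dividing by $s$ and letting $s\to\infty$ proves (3.1).

(ii)⇔(iii). Clearly (ii) implies (iii). Assume (iii), and note that $A_f=A$. By Proposition 3.4(ii), $\Gamma_f(w,q)=\sigma_A(q)$ for all $w\in\operatorname{dom}f^*$ and $q\in\operatorname{dom}\sigma_A$. Then (3.3) gives $Q_f\le f^*\square\sigma_A=P_f$. □

Every objective satisfying (1.2) has a proper conjugate and satisfies (4.1). We therefore obtain the next corollary at once.

**Corollary 4.3.** *Let $f$ and $\varphi$ be objectives satisfying (1.2).*

(i) *If $\operatorname{dom}f^*=\operatorname{dom}\varphi^*$, then $f$ has the stable Lagrange duality if and only if $\varphi$ has it.*

(ii) *If $f$ has the stable Lagrange duality and $\operatorname{dom}\varphi^*=X^*$, then $\varphi$ has it too.*

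(iii) *If $\Delta_f$ is bounded on $\operatorname{dom}P_f$, then $f$ has the stable Lagrange duality.*

**Remark 4.4.** (a) For $(OLD)$ one always has $Q_f\le F^*\square g^\Diamond$, with equality under (1.1). So, under (1.1), $(CQ)$ is the identity $Q_f=P_f$ written with epigraphs. For objectives satisfying (1.2), Theorem 4.2 replaces it by a condition that uses no value of $f$ or $f^*$. Neither (1.1) nor [11, (4.7)] is needed.

(b) For $f=0$ the only cone in $\mathcal T(f)$ is $\{0\}$. Theorem 4.2 then gives the known passage from linear to convex objectives in [13, Theorem 4.1], [15, Theorem 3.1] and [11, Theorem 4.5], without the assumption [11, (4.15)]. Our theorem allows any objective satisfying (1.2) as the starting point.

In several cases the qualification takes a simpler form.

**Theorem 4.5.** *Let $f$ be an objective satisfying (1.2), and put $W:=\operatorname{dom}f^*$.*

(i) *Let $X$ be normed. If $f$ has the stable Lagrange duality, then*

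$$\operatorname{epi}\sigma_A\text{ is the norm closure of }\operatorname{epi}\gamma. \tag{4.2}$$

*The converse holds if $W$ is norm open.*

(ii) *Let $X=\mathbb R^n$. Then $f$ has the stable Lagrange duality if and only if, for each $p\in\mathbb R^n$,*

$$\operatorname{epi}\sigma_A\cap\big((p-W)\times\mathbb R\big)\subseteq\operatorname{cl}\Big(\operatorname{epi}\gamma\cap\big((p-W)\times\mathbb R\big)\Big). \tag{4.3}$$

(iii) *Let $X=\mathbb R^n$, let $W$ be compact and let $\gamma$ be convex. Then $f$ has the stable Lagrange duality if and only if $\gamma=\sigma_A$. In that case every objective satisfying (4.1) has it.*

*Proof.* (i) Let $\varphi:=\frac12\|\cdot\|^2$, so that $\varphi^*=\frac12\|\cdot\|_*^2$ and $\mathcal T(\varphi)=\{X^*\}$. If $f$ has the stable duality, then so has $\varphi$, by Corollary 4.3(ii). Apply Proposition 3.5 to $\varphi$, $z=0$ and $y\in\operatorname{dom}\sigma_A$. It gives $\|z_k\|_*\to0$ and $\gamma(y-z_k)\to\sigma_A(y)$. Since $\operatorname{epi}\sigma_A$ is closed and contains $\operatorname{epi}\gamma$, (4.2) follows.

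Conversely, (4.2) and the norm continuity of $\varphi^*$ give $\varphi^*\square\gamma=\varphi^*\square\sigma_A$, so $\varphi$ has the stable duality. If $W$ is norm open, then $\mathcal T(f)=\{X^*\}$, and Theorem 4.2 transfers the stable duality from $\varphi$ to $f$.

(ii) Necessity follows from Proposition 3.5, applied to $y\in(p-W)\cap\operatorname{dom}\sigma_A$ and $z=p-y$.

Assume (4.3) and fix $p\in\operatorname{dom}P_f$. The convex function $h:=f^*(p-\cdot)+\sigma_A$ has the nonempty domain $E:=(p-W)\cap\operatorname{dom}\sigma_A$, and $\inf h=P_f(p)$. Let $y\in\operatorname{ri}E$. By (4.3), there are $y_k\in p-W$ and $r_k\ge\gamma(y_k)$ with $(y_k,r_k)\to(y,\sigma_A(y))$. Since $\gamma\ge\sigma_A$, each $y_k$ lies in $E$. The restriction of $f^*(p-\cdot)$ to $E$ is finite and convex, hence continuous at $y$. Thus

$$Q_f(p)\le\lim_k\big(f^*(p-y_k)+r_k\big)=h(y).$$

Taking the infimum over $y\in\operatorname{ri}E$ gives $Q_f(p)\le P_f(p)$.

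(iii) If $\gamma=\sigma_A$, then every objective satisfying (4.1) has the stable duality, by Proposition 3.1(ii).

Conversely, suppose that $f$ has it. Let $G$ be a nonempty face of $\operatorname{dom}\sigma_A$, let $y\in G$, and put $T:=\operatorname{cone}(\operatorname{dom}\sigma_A-y)$. Choose $z\in W$ as in Lemma 2.2 and $(z_k)$ as in Proposition 3.5. The points $y_k:=z+y-z_k$ satisfy $y_k\to y$ and $\gamma(y_k)\to\sigma_A(y)$. For large $k$ we therefore have $y_k\in\operatorname{dom}\sigma_A$, and so

$$y_k-y=z-z_k\in(z-W)\cap T\subseteq-T.$$

Hence $y-\varepsilon_k(y_k-y)\in\operatorname{dom}\sigma_A$ for some $\varepsilon_k>0$. As $G$ is a face, $y_k\in G$.

Since $y\in G$ was arbitrary, the convex function $h:=\gamma+\delta_G$ satisfies $\operatorname{cl}h\le\sigma_A$ on $G$, and $\operatorname{dom}h$ is dense in $G$. Consequently $\operatorname{ri}\operatorname{dom}h=\operatorname{ri}G$, and $\gamma=\operatorname{cl}h\le\sigma_A$ on $\operatorname{ri}G$. The relative interiors of the faces of a convex set cover that set [16, Theorem 18.2]. Thus $\gamma=\sigma_A$. □

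If $\mathcal U$ is a singleton, then $\mathcal L$ is closed under addition, so $\gamma$ is subadditive and hence convex. In this case Theorem 4.5(iii) applies to every norm $f$ on $\mathbb R^n$.

We now drop (1.2) and return to the generality of [11, Theorem 4.2]. The number $-(F^*\square\sigma_{A_f})(p)$ is the value of the Fenchel dual of the problem of minimizing $F-p$ over $A_f$.

**Theorem 4.6.** *For an arbitrary objective $f$, consider these statements.*

(i) *The constraints satisfy $(LCQ)_f$.*

(ii) *$Q_f\le F^*\square\sigma_{A_f}$.*

(iii) *$\liminf_{s\to\infty}\Delta_f(w+sq)/s=0$ for all $w\in\operatorname{dom}F^*$ and $q\in\operatorname{dom}\sigma_{A_f}$.*

(iv) *$f$ has the stable Lagrange duality.*

*Then* (i), (ii) *and* (iii) *are equivalent, and they follow from* (iv). *All four are equivalent if*

$$P_f=F^*\square\sigma_{A_f}. \tag{4.4}$$

*If instead we assume that*

$$(f+\ell)^*=F^*\square(\ell+\delta_{\operatorname{dom}f})^*\quad\text{for each }\ell\in\mathcal L, \tag{4.5}$$

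*then* (iv) *holds if and only if both* (i) *and (4.4) hold.*

*Proof.* By Proposition 3.4(ii) and (iii), each of the statements (i) and (iii) is equivalent to

$$\Gamma_f(w,q)\le\sigma_{A_f}(q)\quad\text{for all }w\in\operatorname{dom}F^*,\ q\in\operatorname{dom}\sigma_{A_f}. \tag{4.6}$$

By (3.3), (4.6) implies (ii). Conversely, (ii) gives $Q_f(w+sq)\le F^*(w)+s\sigma_{A_f}(q)$ for all $s>0$, and hence (4.6). Clearly (iv) implies (iii), while (ii) and (4.4) together imply (iv).

Finally, assume (4.5) and (iv). Since $\ell+\delta_{\operatorname{dom}f}\le\delta_{A_f}$ for each $\ell\in\mathcal L$, we get

$$P_f=Q_f\ge F^*\square\sigma_{A_f}\ge P_f,$$

which is (4.4). □

**Remark 4.7.** (a) If $f$ is continuous at one point of $A_f$, then (4.4) holds by Proposition 3.1. So $(LCQ)_f$ alone characterizes the stable duality in this case. Formula (4.4) also follows from $(CQ)$, because $g^\Diamond\ge\sigma_{A_f}$.

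(b) Condition (4.5) is implied by the hypothesis (1.1) of [11]. Indeed, if $\ell=\delta_C+h$ and $h$ satisfies (1.1), then

$$(f+\ell)^*\le F^*\square(\ell+\delta_{\operatorname{dom}f})^*\le F^*\square h^*\le(f+\ell)^*.$$

By Lemma 2.1(i), (4.5) is automatic when $X=\mathbb R^n$ and every $\ell\in\mathcal L$ is finite on $C\cap\operatorname{dom}f$.

The next example shows that the dependence on $\operatorname{dom}f^*$ is real, and that our criterion can identify all finite convex objectives having the stable duality.

**Example 4.8.** Let $X=C=\mathbb R^2$ with the Euclidean norm, $S=\mathbb R_+$, $\mathcal U=\{-1,1\}$ and $g_u(x):=\|x\|+ux_1$. Take $(D)=(OLD)$. Then $A=\{0\}$ and $\sigma_A=0$. The function $(\lambda g_u)^*$ is the indicator of the closed disk with center $(\lambda u,0)$ and radius $\lambda$. Hence

$$\gamma=\delta_G,\qquad G:=\{q:q_1\ne0\}\cup\{0\}.$$

Condition (4.3) says that $G\cap(p-W)$ is dense in $p-W$. This holds for all $p$ exactly when $W$ is not contained in a vertical line. So a convex function $f:\mathbb R^2\to\mathbb R$ has the stable duality if and only if it is *not* of the form $ax_1+h(x_2)$.

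In particular, the norm has the stable duality although $\gamma\neq\sigma_A$. Thus the convexity of $\gamma$ is needed in Theorem 4.5(iii).

**Example 4.9.** In each part, $X=\mathbb R^2$, $S=\mathbb R_+$ and $(D)=(OLD)$.

(a) *In Corollary 4.3(i), (1.2) cannot be relaxed to finiteness on $A$ and continuity at a point of $A$.* Let $C=X$, $g_1(x)=x_1$, $g_2(x)=x_2$ and $f=\frac12\|\cdot\|^2$. Then $\Delta_f(1,1)=\frac12$. The objective $f+\delta_A$ has the stable duality, as the multiplier $\lambda=0$ shows. Both conjugates have domain $\mathbb R^2$.

(b) *Sublinear growth of the gap cannot be replaced by linear growth.* Keep $g_1,g_2$, and let $C=[-1,1]^2$ and $f=0$. Then $\Delta_f(p)\le|p_1|+|p_2|$ for all $p$, while $\Delta_f(s,s)=s$ for $s>0$.

(c) *Formula (4.4) cannot be omitted in Theorem 4.6.* We use a classical example (cf. [16, Section 30]). Let $C=X$ and $g(x)=x_2$, and let $f(x)=e^{-\sqrt{x_1x_2}}$ on $\mathbb R^2_+$, with $f=+\infty$ elsewhere. Then $\operatorname{dom}P_f=\{p:p_1\le0\}$. On this set $P_f=-1$, and the multiplier $\lambda=\max\{p_2,0\}$ gives $Q_f\le0$. The points $(k^3,1/k)$ show that $Q_f(0)=0$. So $\Delta_f\le1$, and yet $\Delta_f(0)=1$.

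Finally, we revisit the best approximation problem of [11, Theorem 4.9]. Let $X=C=L^2[0,1]$, let $\mathcal U_1,\dots,\mathcal U_m\subseteq X\times\mathbb R$ be arbitrary nonempty sets, and suppose that

$$A:=\{x:\langle\alpha_i,x\rangle\le\beta_i\ \text{ for all }(\alpha_i,\beta_i)\in\mathcal U_i,\ i=1,\dots,m\}\ne\emptyset.$$

Here $S=\mathbb R^m_+$, $\mathcal U=\prod_i\mathcal U_i$ and $g_u(x)=(\langle\alpha_i,x\rangle-\beta_i)_{i=1}^m$. Put

$$\mathcal K:=\Big\{\sum_{i=1}^m\lambda_i(\alpha_i,\beta_i)+(0,r):\ \lambda_i\ge0,\ (\alpha_i,\beta_i)\in\mathcal U_i,\ r\ge0\Big\}.$$

**Corollary 4.10.** *For this system, let $f:X\to\mathbb R$ be continuous and convex with $\operatorname{dom}f^*=X$, for instance $f=\|\cdot-\bar x\|^\nu$ with $\bar x\in X$ and $\nu>1$. Then $f$ has the stable Lagrange duality between $(RP)$ and $(OLD)$ if and only if the norm closure of $\mathcal K$ is convex.*

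*Proof.* We have $\mathcal K=\bigcup_{\ell\in\mathcal L}\operatorname{epi}\ell^*$, so $\mathcal K$ and $\operatorname{epi}\gamma$ have the same norm closure. By [11, Proposition 3.1(iii)], $\operatorname{epi}\sigma_A$ is the weakly closed convex hull of $\mathcal K$, which is also its norm closed convex hull. Hence (4.2) holds exactly when the norm closure of $\mathcal K$ is convex. Now apply Theorem 4.5(i). □

If the sets $\mathcal U_i$ are convex, as in [11, Theorem 4.9], then $\mathcal K$ is convex. The additional assumption $\mathcal K=\operatorname{epi}\sigma_A$ made there can therefore be dropped.

## References

[1] A. Beck and A. Ben-Tal, *Duality in robust optimization: Primal worst equals dual best*, Oper. Res. Lett. **37** (2009), 1–6.

[2] J. M. Borwein, R. S. Burachik and L. Yao, *Conditions for zero duality gap in convex programming*, J. Nonlinear Convex Anal. **15** (2014), 167–190.

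[3] R. I. Boţ, V. Jeyakumar and G. Y. Li, *Robust duality in parametric convex optimization*, Set-Valued Var. Anal. **21** (2013), 177–189.

[4] F. Deutsch, *The role of the strong conical hull intersection property in convex optimization and approximation*, in: Approximation Theory IX, Vol. I, Vanderbilt University Press, Nashville, 1998.

[5] N. Dinh, M. A. Goberna, D. H. Long and M. Volle, *Robust generalized S-procedure*, arXiv:2512.22561.

[6] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Convexity and closedness in stable robust duality*, Optim. Lett. **13** (2019), 325–339.

[7] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, in: From Analysis to Visualization, Springer, Cham, 2020, pp. 43–74.

[8] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality*, arXiv:2106.01662.

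[9] E. Ernst and M. Volle, *Zero duality gap for convex programs: a generalization of the Clark–Duffin theorem*, J. Optim. Theory Appl. **158** (2013), 668–686.

[10] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.

[11] D. H. Fang, C. Li and J. C. Yao, *Stable Lagrange dualities for robust conical programming*, J. Nonlinear Convex Anal. **16** (2015), 2141–2158.

[12] R. Hartley, *On cone-efficiency, cone-convexity and cone-compactness*, SIAM J. Appl. Math. **34** (1978), 211–222.

[13] V. Jeyakumar and G. Y. Li, *New dual constraint qualifications characterizing zero duality gaps of convex programs and semidefinite programs*, Nonlinear Anal. **71** (2009), 2239–2249.

[14] V. Jeyakumar and G. Y. Li, *Stable zero duality gaps in convex programming: Complete dual characterizations with applications to semidefinite programs*, J. Math. Anal. Appl. **360** (2009), 156–167.

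[15] V. Jeyakumar, G. Y. Li and J. H. Wang, *Some robust convex programs without a duality gap*, J. Convex Anal. **20** (2013), 377–394.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] D. Zagrodny, *The cancellation law for inf-convolution of convex functions*, Studia Math. **110** (1994), 271–282.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
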